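\documentclass[a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\bm{\theta}}

\begin{document}

\title{Fair Classification and the Pareto Principle:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator who tightens a fairness constraint usually hopes that somebody will gain. Hu and Chen showed that this hope can fail: always preferring the stricter of two fairness-constrained risk minimizers conflicts with the Pareto Principle. Their proof follows the dual variables of a support vector machine (SVM) along a piecewise linear path. We give a proof by counting. There are infinitely many fairness tolerances and only finitely many labelings of a dataset, so two tolerances yield the same labeling, and the learner does at least as well under the looser one. This argument applies to any hypothesis class, loss and fairness measure. We also prove Hu and Chen's two sharper claims about SVMs, without duality or nondegeneracy assumptions. Every solution at a positive tolerance weakly dominates a solution at each slightly smaller tolerance. Moreover, for any two tolerances there are six points on a line on which the stricter one harms both groups and the learner.
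\end{abstract}

\section{Introduction}
Derek Parfit's 1991 Lindley Lecture confronted egalitarians with the Levelling Down Objection. If inequality is bad in itself, then removing it is in one respect an improvement, even when the change is worse for some and better for no one \cite{parfit}. A learner who must keep a disparity between two groups below a tolerance $\epsilon$ faces a precise version of this problem. Should a smaller $\epsilon$ always count as progress? Can it be preferred without overruling everyone affected?

Hu and Chen \cite{hc19} answered no. Their main result, Theorem 2 of their paper, says that a decision-maker who always prefers the solution with the smaller tolerance violates the Pareto Principle. They work with the soft-margin SVM under a covariance constraint, and they give the result two sharper forms. First, \emph{every} solution at a nonzero tolerance can be tightened to one that it weakly dominates, at a strict cost to the learner if the constraint binds. Second, \emph{some} solutions can be tightened to ones that they strongly dominate, and both groups can lose at once. This paper gives short proofs of the theorem and of both sharper forms.

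In Section 3, we obtain the theorem from the pigeonhole principle. We never determine how the optimal classifier depends on $\epsilon$, because it is enough that some labeling occurs twice. In Section 4, we turn to the SVM. The first sharper form follows from two applications of convexity, and the second from a dataset on which the program reduces to minimizing a decreasing function over an interval.

Our aim is to show how little the conflict depends on. The weak conflict comes from the finiteness of the set of allocations. The strong conflict already occurs for a linearly separable dataset with a single feature.

\subsection{Related Work}
The theorem, the welfare model and the SVM formulation are Hu and Chen's \cite{hc19}. We use the numbering of that preprint; a conference version appeared as \cite{hc20}. Their proof dualizes the SVM under the constraint of Zafar et al.\ \cite{zafar}, eliminates the fairness multiplier, and inverts a bordered kernel matrix that is assumed nonsingular. It then locates the breakpoints of the dual path, in the manner of Hastie et al.\ \cite{hastie}, and examines the transitions that can occur at each. None of these steps or their conclusions is used here. We know of no other proof of the theorem together with its sharper forms.

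Conflicts between fairness and unanimity have a longer history. Kaplow and Shavell \cite{ks} prove that, under a continuity condition, any non-welfarist method of policy assessment violates the Pareto Principle. They begin with two states that give identical utilities but are ranked differently. Our count can be read as a way of finding such a pair, as far as the candidates are concerned, among the outputs of a learning program. In machine learning, Corbett-Davies et al.\ \cite{cd} study dominated decision policies, and Mittelstadt et al.\ \cite{mwr} document levelling down. The closest short argument we know is Example 3 of Ben-Porat et al.\ \cite{bst}, in which imposing equal opportunity on a randomized lending policy harms one group and leaves the other unaffected. It compares exact parity with no constraint on one population, whereas our statements range over all datasets or over all pairs of tolerances.

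The tools of Section 4 are standard. Burges and Crisp \cite{bc} analyze when the offset of an SVM fails to be unique, and our description of the optimal offsets is the familiar slope count for a sample quantile. Using a quadratic regularizer to bound the movement of a minimizer is the method of algorithmic stability \cite{be}.

\section{Problem Formalization}
A dataset consists of $n$ candidates. Candidate $i$ has features $\bx_i\in\mathbb{R}^d$, a group $z_i\in\{0,1\}$ and a true label $y_i\in\{-1,+1\}$. Both groups are nonempty. Given a hypothesis class $\mathcal{H}$, an empirical loss $L$ and a measure of unfairness $f$, the learner solves
\begin{equation}\label{erm}
p(\epsilon)=\min\{L(h): h\in\mathcal{H},\ f(h)\le\epsilon\}.
\end{equation}
A minimizer is an \emph{$\epsilon$-fair solution}. Tolerances range over an interval of positive length on which solutions exist. The constraint \emph{binds} at $\epsilon$ if $p(\epsilon)>\inf_{\mathcal{H}}L$, in which case it also binds at every smaller tolerance. The program is \emph{convex} if $\mathcal{H}$ is parameterized by $\mathbb{R}^k$ and $L,f$ are real-valued convex functions of the parameter.

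A classifier $h$ gives candidate $i$ the \emph{score} $h(\bx_i)$ and accepts the set
\[
A(h)=\{i: h(\bx_i)\ge 0\}.
\]
The treatment of zero scores matters only in Proposition~\ref{local}, and we return to it in Section 5. Candidates prefer acceptance, and the learner prefers lower loss. As in \cite{hc19}, the welfare $W_z(h)$ of group $z$ is the fraction of its members who are accepted. The candidates, the two groups and the learner are the \emph{stakeholders}.

\begin{definition}
A classifier $h$ \emph{weakly dominates} $h'$ if $L(h)\le L(h')$ and $A(h)\supseteq A(h')$. It \emph{strongly dominates} $h'$ if in addition $L(h)<L(h')$, $W_0(h)>W_0(h')$ and $W_1(h)>W_1(h')$.
\end{definition}

\begin{definition}[Pareto Principle, as in \cite{hc19}]
A decision-maker satisfies the Pareto Principle if she ranks one alternative at least as high as another whenever every stakeholder does.
\end{definition}

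A strict preference for a weakly dominated solution therefore violates the principle.

\section{A Counting Argument for General Loss Minimization}
We first record the learner's side of the comparison.

\begin{lemma}\label{loss}
If $\epsilon_1<\epsilon_2$, then $p(\epsilon_1)\ge p(\epsilon_2)$. The inequality is strict if the program is convex and the constraint binds at $\epsilon_1$.
\end{lemma}

The first claim holds because the feasible sets are nested, and the second because a local minimum of a convex function is global. The Appendix has the details. For the candidates' side, we count.

\begin{theorem}\label{main}
Fix any dataset and any program of the form \eqref{erm}, and choose an $\epsilon$-fair solution $h_\epsilon$ for each $\epsilon$. Every interval of tolerances of positive length contains $\epsilon_1<\epsilon_2$ such that $h_{\epsilon_2}$ weakly dominates $h_{\epsilon_1}$. Hence always strictly preferring the solution with the smaller tolerance violates the Pareto Principle. If the program is convex and the constraint binds on the interval, the learner is strictly worse off under $h_{\epsilon_1}$.
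\end{theorem}

\begin{proof}
The interval is infinite and $A(h_\epsilon)$ takes at most $2^n$ values. So $A(h_{\epsilon_1})=A(h_{\epsilon_2})$ for some $\epsilon_1<\epsilon_2$ in the interval, and every candidate and both groups are indifferent between these solutions. By Lemma~\ref{loss}, the learner weakly prefers $h_{\epsilon_2}$, and strictly prefers it in the convex, binding case.
\end{proof}

This proves Hu and Chen's theorem. In the convex, binding case the dominated classifier also has the smaller measured disparity. Indeed, $L(h_{\epsilon_2})<p(\epsilon_1)$ makes $h_{\epsilon_2}$ infeasible at $\epsilon_1$, so $f(h_{\epsilon_1})\le\epsilon_1<f(h_{\epsilon_2})$.

\section{Sensitivity Analysis in the Primal}
Counting does not let us choose the starting tolerance, and it does not show that candidates can be harmed. We now supply both for the program studied in \cite{hc19}.

\subsection{Setting up the $\epsilon$-fair SVM}
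Let $h(\bx)=\bt^\top\bx+b$, let $C>0$, and let $\bar z$ be the mean of the $z_i$. With the slack variables eliminated, the $\epsilon$-fair SVM is program \eqref{erm} with
\begin{align*}
L(\bt,b)&=\tfrac12\|\bt\|^2+C\sum_{i=1}^n\max\{0,\,1-y_i(\bt^\top\bx_i+b)\},\\
f(\bt,b)&=\Big|\frac1n\sum_{i=1}^n(z_i-\bar z)(\bt^\top\bx_i+b)\Big|.
\end{align*}
Let $m$ be the number of candidates with $y_i=+1$. We may assume $0<m<n$.\footnote{If all true labels equal $y$, the solutions at every $\epsilon\ge0$ are the pairs $(\mathbf{0},b)$ with $yb\ge1$, and Proposition~\ref{local} is trivial.} Then $L$ is continuous with bounded sublevel sets, and the feasible set is closed and contains the origin. Solutions therefore exist for every $\epsilon\ge0$.

Since $\sum_i(z_i-\bar z)=0$, the constraint does not involve $b$. The offset can thus be optimized freely once $\bt$ is fixed.

\begin{lemma}\label{offset}
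Fix $\bt$, put $c_i=y_i-\bt^\top\bx_i$, and sort these numbers as $c_{(1)}\le\dots\le c_{(n)}$. The minimizers of $b\mapsto L(\bt,b)$ form the interval $[c_{(m)},c_{(m+1)}]$.
\end{lemma}

The reason, written out in the Appendix, is that the slope in $b$ starts at $-Cm$ and rises by $C$ at each $c_i$.

\subsection{Sensitivity of Candidates' Scores}
A rejected candidate has a strictly negative score, so a small enough change in scores cannot help her. It remains to check that a small tightening moves the scores only a little.

\begin{proposition}\label{local}
Let $h=(\bt,b)$ be any $\epsilon$-fair SVM solution with $\epsilon>0$, and let $R=\max_i\|\bx_i\|$. For $0<\delta<1$ and $\epsilon'=(1-\delta)\epsilon$, there is an $\epsilon'$-fair solution $h'$ with
\[
|h'(\bx_i)-h(\bx_i)|\le 4R\sqrt{Cn\delta}\qquad\text{for all } i.
\]
In particular, $A(h')\subseteq A(h)$ for all sufficiently small $\delta$, with equality if $h$ gives no candidate a zero score.
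\end{proposition}

\begin{proof}
The point $(1-\delta)(\bt,b)$ is feasible at $\epsilon'$, and $L(\mathbf{0},0)=Cn$. By convexity,
\[
p(\epsilon')\le(1-\delta)p(\epsilon)+Cn\delta\le p(\epsilon)+Cn\delta.
\]
Take an $\epsilon'$-fair solution and call its weight vector $\bt'$. The midpoint of this solution and $h$ is feasible at $\epsilon$. Convexity of the hinge terms and the parallelogram law give
\[
p(\epsilon)\le\tfrac12\big(p(\epsilon)+p(\epsilon')\big)-\tfrac18\|\bt'-\bt\|^2 .
\]
Together these inequalities yield $\|\bt'-\bt\|^2\le4Cn\delta$. So each $\bt^\top\bx_i$ moves by at most $\eta=2R\sqrt{Cn\delta}$, and the same is then true of each $c_i$ and each sorted value $c_{(j)}$. By Lemma~\ref{offset}, $\bt'$ has an optimal offset $b'$ within $\eta$ of $b$. The pair $h'=(\bt',b')$ is an $\epsilon'$-fair solution whose scores are within $2\eta$ of those of $h$. For small $\delta$, every nonzero score keeps its sign.
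\end{proof}

\subsection{A Dataset on which Both Groups Lose}
Suppose that most candidates have negative true labels. When the constraint forces the classifier to flatten, the learner holds the bulk of them at score $-1$ and lets the other scores fall toward theirs. If each group has a member with a positive true label, both groups eventually lose. One outlying point lets us choose the tolerance at which this happens.

\begin{proposition}\label{six}
Let $C>0$ and $0\le\epsilon_1<\epsilon_2$, and put $\sigma=\epsilon_1+\epsilon_2$. Consider the following six candidates, with the single feature $x_i=v_i/\sqrt C$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$i$ & $1$ & $2$ & $3,4,5$ & $6$\\
\midrule
$z_i$ & $0$ & $1$ & $0$ & $1$\\
$y_i$ & $+1$ & $+1$ & $-1$ & $-1$\\
$v_i$ & $1$ & $1$ & $-1$ & $-2-9\sigma$\\
\bottomrule
\end{tabular}
\end{center}
The $\epsilon_1$-fair and $\epsilon_2$-fair SVM solutions are unique, and the latter strongly dominates the former.
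\end{proposition}

\begin{proof}
Write $s=\theta/\sqrt C$, so that the scores are $sv_i+b$. Since $\bar z=\frac13$,
\[
f=\tfrac16\left|\tfrac23(-1-9\sigma)-\tfrac13(-2)\right||s|=\sigma|s|.
\]
Fix $\epsilon\in[0,\sigma]$. The constraint is $|s|\le\epsilon/\sigma$, so every feasible $s$ is at most $1$.

We have $c_3=c_4=c_5=s-1\le1-s=c_1=c_2$. Wherever $c_6$ lies, it follows that $c_{(2)}=c_{(3)}=s-1$. Since $m=2$, Lemma~\ref{offset} forces $b=s-1$. Candidates $1$ and $2$ then score $2s-1$, candidates $3,4,5$ score $-1$, and candidate $6$ scores $-1-(1+9\sigma)s$. Thus
\[
L/C=\tfrac12s^2+4(1-s)+(1+9\sigma)\max\{0,-s\}.
\]
This is strictly decreasing for $s\le1$, so the unique solution has $s=\epsilon/\sigma$, and $p(\epsilon_2)<p(\epsilon_1)$.

Finally, $\epsilon_1/\sigma<\frac12<\epsilon_2/\sigma$. The $\epsilon_2$-fair solution accepts exactly $\{1,2\}$, which gives $(W_0,W_1)=(\frac14,\frac12)$. The $\epsilon_1$-fair solution accepts nobody.
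\end{proof}

Tightening here closes the gap between the groups' acceptance rates, and it does so by replacing a perfectly accurate classifier with one that rejects everyone. We can now collect the two sharper forms of the theorem.

\begin{theorem}\label{sharp}
For the $\epsilon$-fair SVM with any $C>0$, the following hold.
\begin{enumerate}
\item[(i)] On every dataset, every $\epsilon$-fair solution with $\epsilon>0$ weakly dominates an $\epsilon'$-fair solution for each $\epsilon'<\epsilon$ sufficiently close to $\epsilon$. If the constraint binds at $\epsilon$, the learner is strictly worse off at $\epsilon'$.
\item[(ii)] For every $0\le\epsilon_1<\epsilon_2$, there is a dataset on which the unique $\epsilon_2$-fair solution strongly dominates the unique $\epsilon_1$-fair solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{local} with Lemma~\ref{loss}. Part (ii) is Proposition~\ref{six}.
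\end{proof}

By part (ii), the conflict remains even if the decision-maker need only defer when the learner and both groups all strictly prefer the same alternative.

\section{Discussion}
Theorem~\ref{main} and Theorem~\ref{sharp}(i) cover every dataset, and Theorem~\ref{sharp}(ii) covers every pair of tolerances. No domination statement can cover every dataset and every pair at once. Reversing all true labels in Proposition~\ref{six} negates the optimal scores. The accepted set then grows from $\{3,4,5,6\}$ at $\epsilon_2$ to everyone at $\epsilon_1$, so both groups gain from tightening.

The reversed dataset also explains our convention on zero scores, which \cite{hc19} leaves unspecified. At $\epsilon=\sigma/2$, candidates $1$ and $2$ score zero, and every tightening makes all scores positive. If zero meant rejection, the claim about every starting solution would be false at this tolerance. At a solution with no zero scores, Proposition~\ref{local} holds under any convention.

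Working with scores avoids a delicate step in the dual approach, which reads classifications off the multipliers of the margin constraints. A multiplier equal to $C$ shows only that a candidate's margin is at most $1$, and it does not determine her predicted label. In Proposition~\ref{six}, candidates $1$ and $2$ have positive hinge loss for all $s<1$, so their multipliers stay at $C$ while their predicted labels change. We have not rederived Hu and Chen's breakpoint formulas or their algorithm for tracing the dual path, since the conflict with the Pareto Principle requires neither.

These results leave open how often tightening does harm on real data, and whether equality is sometimes worth the cost. They show that a smaller tolerance alone does not establish that anyone has benefited. To learn that, one has to compare the allocations.

\section{Appendix}
\subsection{Proof of Lemma~\ref{loss}}
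\begin{proof}
An $\epsilon_1$-fair solution $h$ is feasible at $\epsilon_2$, so $p(\epsilon_1)\ge p(\epsilon_2)$. Suppose that the program is convex and that equality holds. Since $f$ is continuous and $f(h)<\epsilon_2$, a neighborhood of $h$ is feasible at $\epsilon_2$, and $h$ minimizes $L$ on it. By convexity, $h$ minimizes $L$ globally, so the constraint does not bind at $\epsilon_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{offset}}
\begin{proof}
The $i$th hinge term equals $\max\{0,\,y_i(c_i-b)\}$. As $b$ passes $c_i$, its slope goes from $-1$ to $0$ if $y_i=+1$, and from $0$ to $1$ if $y_i=-1$. Away from the $c_i$, the continuous function $b\mapsto L(\bt,b)$ therefore has slope $C\big(\#\{i:c_i<b\}-m\big)$. This slope is negative for $b<c_{(m)}$, zero for $c_{(m)}<b<c_{(m+1)}$, and positive for $b>c_{(m+1)}$.
\end{proof}

\end{document}
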